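\documentclass[twoside, onecolumn, 10pt]{article}
\usepackage{latexsym,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\MR}{\mathrm{MR}}
\newenvironment{pf}{\noindent{\bf Proof.}\ }{\qquad$\Box$\medskip}

\begin{document}

\begin{center}
{\LARGE The minimal rank of a Hermitian matrix-valued function subject to coupled matrix equations: a Dynkin dichotomy}
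\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} {\small
Closed formulas for the minimal rank of a Hermitian matrix expression under matrix equation restrictions are known for several small systems, although rank minimization is NP-hard in general. We locate the boundary between the two situations. Consider the function $A_0-\sum_jB_{0j}X_jB_{0j}^*$ subject to equations $\sum_jB_{ij}X_jB_{ij}^*=A_i$ in Hermitian unknowns, and fix the connected graph that records which unknown occurs where. If this graph is a Dynkin graph of type $\mathsf A$, $\mathsf D$ or $\mathsf E$, the minimal rank can be computed in randomized polynomial time for all data. For every other graph the problem is NP-hard. The position of the objective function in the graph plays no role. The same dichotomy holds for two-sided systems $\sum_jB_{ij}X_jC_{ij}=A_i$. For two infinite families of Dynkin graphs, the method also gives the extremal inertias.}

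\section{Introduction}

The following notation is used.
\begin{enumerate}
\item[] $\C^{m\times n}$ and $\C^m_{\rm H}$ are the sets of complex $m\times n$ matrices and of Hermitian matrices of order $m$;
\item[] $A^*$, $r(A)$ and $\adj A$ are the conjugate transpose, the rank and the adjugate of $A$;
\item[] $i_\pm$ are the partial inertias of a Hermitian matrix or form, $\sig=i_+-i_-$, and $\rad$ denotes the radical of a form;
\item[] the Dynkin graphs are $\mathsf A_n,\mathsf D_n,\mathsf E_6,\mathsf E_7,\mathsf E_8$, and the Euclidean graphs are their affine extensions; $u\sim u'$ means that two vertices are adjacent;
\item[] input matrices of algorithms have entries in $\Q(\mathrm i)$, and time is counted in bit operations;
\item[] RP is the class of problems with a randomized polynomial-time algorithm that rejects every negative instance and accepts every positive instance with probability at least $1/2$.
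\end{enumerate}

Let $\Gamma$ be a finite connected simple bipartite graph with vertex classes $\cI$ and $\cJ$, and with a distinguished vertex $0\in\cI$. Given $A_i\in\C_{\rm H}^{m_i}$ for $i\in\cI$, and $B_{ij}\in\C^{m_i\times m_j}$ for $i\sim j$, consider
\begin{equation}\label{main}
\phi(X)=A_0-\sum_{j\sim0}B_{0j}X_jB_{0j}^*\qquad\text{s.t.}\qquad
\sum_{j\sim i}B_{ij}X_jB_{ij}^*=A_i\quad(i\in\cI,\ i\ne0),
\end{equation}
where $X_j\in\C^{m_j}_{\rm H}$, $j\in\cJ$, are unknown. Write $\cS$ for the set of values of $\phi$ under these restrictions. The graph is fixed, while the matrices and their sizes, which may be zero, are arbitrary. Let $\MR(\Gamma)$ be the problem of deciding, given the matrices and an integer $k$, whether $\cS$ contains a matrix of rank at most $k$.

Formulas for the extremal ranks and inertias on $\cS$ are known in the following cases:
\begin{enumerate}
\item[(i)] $A-BXB^*$, with graph $\mathsf A_2$; see \cite{T10,TL}.
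\item[(ii)] $A-BXB^*-CYC^*$, with graph $\mathsf A_3$; see \cite{CHW}.
\item[(iii)] $A-BXB^*$ subject to one equation $CXC^*=D$, with graph $\mathsf A_3$; see \cite{LT}.
\item[(iv)] $A-BXB^*$ subject to two such equations, with graph $\mathsf D_4$; see Tian \cite{T13}.
\end{enumerate}
Tian contrasted these results with the NP-hardness of general rank minimization, and asked for an extension of (iv) to more equations \cite[Conclusions, (b)]{T13}. The usual hardness proofs \cite{BFS,Pe} use an unbounded number of scalar unknowns or equations, so they do not decide what happens for a system of fixed shape. This leads to the following question.

\begin{problem}
{\rm For which graphs $\Gamma$ can the minimal rank of (\ref{main}) be computed efficiently?}
\end{problem}

Provided ${\rm RP}\ne{\rm NP}$, our main result is a complete answer.

\begin{theorem}\label{dich}
If $\Gamma$ is a Dynkin graph, then $\MR(\Gamma)$ is in {\rm RP}. Otherwise $\MR(\Gamma)$ is NP-hard.
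\end{theorem}

For example, the minimal rank of $A-B_1X_1B_1^*-B_2X_2B_2^*-B_3X_3B_3^*$ subject to
\[
C_1X_2C_1^*=A_1,\qquad C_2X_3C_2^*+C_3X_4C_3^*=A_2,\qquad C_4X_4C_4^*=A_3
\]
can be computed in randomized polynomial time, because the graph is $\mathsf E_8$. One more term $C_5X_5C_5^*$ in the last equation makes the problem NP-hard.

The graphs in Theorem \ref{dich} are those of Gabriel's theorem \cite{Ga}. That theorem classifies the coefficients $B_{ij}$, but the matrices $A_i$ still carry continuous invariants, and the rank constraint has to be treated separately. We do this by converting it into an extension problem for Lagrangian subspaces. For the hardness part we encode a factorization problem for matrix polynomials. Graphs have been attached to coupled matrix equations before, in connection with Roth's solvability theorem \cite{DK}, and representations carrying forms are studied in \cite{DW,HS}.

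We now collect the tools. Orient every edge from $\cJ$ to $\cI$. A {\it representation} $N$ consists of finite-dimensional complex spaces $N_u$ and linear maps $N_{ij}:N_j\to N_i$. A morphism is a family of linear maps $f_u$ commuting with these. The spaces carry inner products, used only to form adjoints. The matrices $B_{ij}$ define a representation $V$. The next three lemmas are known.

\begin{lemma}[\cite{ASS,BGP,Ga,Ga2}]\label{quiver}
Let $\Gamma$ be a Dynkin graph.
\begin{enumerate}
\item[\rm(a)] The dimension vector is a bijection from the isomorphism classes of indecomposable representations to the positive roots. Each indecomposable $N$ is defined over $\Q$ and has $\End N=\C$. If $\dim U=k\dim N$, then $\dim\End U\geqslant k^2$, with equality exactly when $U\cong N^k$. This is a Zariski open condition on $U$.

\item[\rm(b)] Let $\Gamma$ be $\mathsf D_{2n}$, $\mathsf E_7$ or $\mathsf E_8$, with Coxeter number $h=4n-2$, $18$ or $30$. Let $\alpha_u$ be the simple roots, let $s_\cI,s_\cJ$ be the products of the simple reflections in the two classes, and put $w=s_\cI s_\cJ$. Then $w^{h/2}=-1$. The indecomposables are $M(u,t)$, $0\leqslant t\leqslant h-1$, with $t$ even for $u\in\cI$ and odd for $u\in\cJ$, where
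\[
\dim M(i,2a)=w^a\alpha_i,\qquad \dim M(j,2a-1)=-w^a\alpha_j.
\]
The space $\Hom(M(u,t),M(u',t+1))$ has dimension one if $u\sim u'$, and is zero otherwise. Every non-invertible morphism between indecomposables is a sum of compositions of such morphisms. For $1\leqslant t\leqslant h-2$ there are exact sequences, with all components nonzero,
\begin{equation}\label{AR}
0\to M(u,t-1)\to\bigoplus_{u'\sim u}M(u',t)\to M(u,t+1)\to0.
\end{equation}
Finally, $\Ext^1(M(u,t),M(u',t'))=0$ for $t'\geqslant t-1$.

\item[\rm(c)] {\rm(Brenner--Butler \cite{BB}, in dual form.)} Suppose that $\Ext^1(M,M)=0$ and that $M$ has as many non-isomorphic indecomposable summands as $\Gamma$ has vertices. Then the contravariant functor $\Hom(-,M)$, with values in $\End M$-modules, is fully faithful on the representations $N$ with $\Ext^1(N,M)=0$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{DR}]\label{euclid}
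A connected graph that is not Dynkin has a Euclidean subgraph. On a Euclidean graph there are positive integers $\delta_u$ with $2\delta_u=\sum_{u'\sim u}\delta_{u'}$, and a vertex $v$ with $\delta_v=1$, such that deleting $v$ leaves a Dynkin graph of which the restriction of $\delta$ is a positive root.
\end{lemma}

\begin{lemma}[\cite{BL,Ka}]\label{reduced}
Fix integers $d_l\geqslant0$, and put $\deg_dp=\max_l(\deg p_l-d_l)$ for $p\in\C[s]^{1\times n}$. A submodule $\mathcal M$ of finite codimension has a {\rm reduced} basis matrix $P$. Its rows have $\deg_d$ equal to numbers $g_l$ for which
\[
\deg_d(yP)=\max_l(\deg y_l+g_l),\qquad
\sum_lg_l+\sum_ld_l=\deg\det P=\operatorname{codim}\mathcal M .
\]
If $\mathcal M$ is given by Hermite interpolation conditions with rational data, then such a $P$ can be computed in polynomial time.
\end{lemma}

For two representations $M,N$, define
\[
\cZ(M,N)=\Big\{(Z_i:M_i\to N_i)_{i\in\cI}\ \Big|\ \sum_{i\sim j}N_{ij}^*Z_iM_{ij}=0\text{ for all }j\in\cJ\Big\}.
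\]
Morphisms $f:M'\to M$ and $g:N'\to N$ send $Z$ to $g^*Zf=(g_i^*Z_if_i)\in\cZ(M',N')$. Let $N^\flat$ be the representation with
\[
N^\flat_i=N_i,\qquad N^\flat_j=\Big\{(x_i)_{i\sim j}\ \Big|\ \sum_{i\sim j}N_{ij}^*x_i=0\Big\},
\]
whose maps are the coordinate projections. Directly from the definitions,
\begin{equation}\label{flat}
\cZ(M,N)=\Hom(M,N^\flat).
\end{equation}
The operation $\flat$ takes adjoints and then applies the reflection functors of \cite{BGP} at $\cJ$. It replaces the image of $N_j$ in $\bigoplus_{i\sim j}N_i$ by its orthogonal complement. Hence it is a conjugate-linear duality on the representations for which all maps $N_j\to\bigoplus_{i\sim j}N_i$ are injective, and for these $\dim N^\flat=s_\cJ\dim N$. The only other indecomposables are the simple ones at vertices of $\cJ$, and $\flat$ sends them to zero.

\begin{lemma}\label{dual}
Put $\xi(Z)=\sum_{i\in\cI}\tr(Z_iA_i)$. A Hermitian matrix $\Phi$ lies in $\cS$ if and only if
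\begin{equation}\label{fred}
\tr(Z_0\Phi)=\xi(Z)\quad\text{for all }Z\in\cZ(V,V).
\end{equation}
\end{lemma}

\begin{pf}
Under the trace pairing, $\cZ(V,V)$ is the annihilator of the range of $(X_j)\mapsto(\sum_jB_{ij}X_jB_{ij}^*)_i$. So (\ref{fred}) says that $\phi(X)=\Phi$ and the restrictions have a common complex solution. Its Hermitian part is again a solution.
\end{pf}

\section{The minimal rank of $\phi(X)$ subject to a system of Dynkin type}

Vertices of size zero may be added to $\Gamma$. We therefore assume in this section that $\Gamma$ is $\mathsf D_{2n}$, $\mathsf E_7$ or $\mathsf E_8$. We call $t$ the {\it column} of $M(u,t)$. The number $\mu=h/2-1$ is even and positive. Put
\[
M^i=M(i,\mu)\quad(i\in\cI),\qquad M^j=M(j,\mu-1)\quad(j\in\cJ),
\]
and fix nonzero rational morphisms $a^{ij}:M^j\to M^i$ for $i\sim j$.

\begin{lemma}\label{middle}
For $t\leqslant h-2$ we have $M(u,t)^\flat\cong M(u,2\mu-t)$. There are Hermitian elements $Z^i\in\cZ(M^i,M^i)$ over $\Q(\mathrm i)$, which are isomorphisms $M^i\to(M^i)^\flat$, such that the sequences
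\begin{equation}\label{mesh}
0\longrightarrow M^j\xrightarrow{\ (a^{ij})\ }\bigoplus_{i\sim j}M^i\xrightarrow{\ ((a^{ij})^*Z^i)\ }(M^j)^\flat\longrightarrow0
\end{equation}
are exact.
\end{lemma}

\begin{pf}
From $s_\cJ w=w^{-1}s_\cJ$ and $w^{h/2}=-1$ we get
\[
s_\cJ w^a\alpha_i=w^{h/2-a-1}\alpha_i,\qquad s_\cJ(-w^a\alpha_j)=-w^{h/2-a}\alpha_j .
\]
This proves the first assertion. In particular, $\cZ(M^i,M^i)$ is spanned by an isomorphism $Z^i$. The space is closed under adjoints, so $Z^i$ can be chosen Hermitian.

By (\ref{AR}), the sequence (\ref{mesh}) becomes exact after the components of its second map are multiplied by suitable nonzero scalars $\epsilon_{ij}$. Thus $\sum_{i\sim j}\epsilon_{ij}(a^{ij})^*Z^ia^{ij}=0$. This linear relation is unique up to a factor. Indeed, any other relation defines a morphism $\bigoplus M^i\to(M^j)^\flat$ that vanishes on $M^j$, and $\End (M^j)^\flat=\C$. Since the terms of the relation are Hermitian, we may take the $\epsilon_{ij}$ real, and in fact rational. As $\Gamma$ is a tree, we can move outward from one vertex and rescale the relations and the $Z^i$ until all $\epsilon_{ij}$ equal $1$.
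\end{pf}

For a representation $N$, define a new representation $\rho N$ by $(\rho N)_u=\Hom(N,M^u)$, its maps being composition with the $a^{ij}$. By Lemma \ref{quiver}(b), the endomorphism algebra of $\bigoplus_uM^u$ is spanned by the identities of the summands and the $a^{ij}$. By Lemma \ref{quiver}(b) and (c), the contravariant functor $\rho$ is therefore fully faithful on representations whose summands lie in columns $\leqslant\mu$.

Let $T=M(0,0)$ be the simple representation at $0$. Since $0$ is a sink, a morphism $T^k\to N$ is just a linear map $\C^k\to N_0$. The representation $\rho T$ is indecomposable, and we write $\beta$ for its dimension vector. For a nonsingular $J\in\C^k_{\rm H}$, let $U^J$ denote $\rho T^k$ equipped with the Hermitian forms
\begin{equation}\label{formJ}
\langle x,y\rangle_J=\tr(y^*Z_0^i\,xJ)\quad\text{on }(\rho T^k)_i=\Hom(\C^k,M^i_0).
\end{equation}
Call a representation $U$ {\it Lagrangian} if each $U_i$ carries a nondegenerate Hermitian form, and each $U_j$ embeds in the orthogonal sum $\bigoplus_{i\sim j}U_i$ as a subspace equal to its own orthogonal complement.

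\begin{lemma}\label{lag}
Each $U^J$ is Lagrangian. Conversely, a Lagrangian representation that is isomorphic to $\rho T^k$ is isometrically isomorphic to some $U^J$.
\end{lemma}

\begin{pf}
Exactness of (\ref{mesh}) at the vertex $0$ says that $M_0^j$ is its own orthogonal complement for $\bigoplus_{i\sim j}Z_0^i$. Tensoring with a nondegenerate form gives the first assertion.

For the converse, identify $U$ with $\rho T^k$ and write its forms as $\langle S_ix,y\rangle_{I_k}$. The operator $\bigoplus_{i\sim j}S_i$ maps $U_j$ into the orthogonal complement of $U_j$ in $U^{I_k}$, which is $U_j$ itself. So the $S_i$ define an endomorphism of $\rho T^k$. By full faithfulness, $S_ix=xJ$ for a single matrix $J$. The forms are Hermitian and nondegenerate, and hence so is $J$.
\end{pf}

Decompose $V=V'\oplus V''$, where the summands of $V'$ lie in columns $\leqslant\mu$ and those of $V''$ in columns $>\mu$. This takes polynomial time: $V''$ is the sum of the images of all morphisms from indecomposables in columns $>\mu$, and a retraction onto $V''$ is found by solving linear equations. After a change of bases, which replaces the $A_i$ by congruent matrices, the decomposition is block diagonal. Put
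\[
W=(V'')^\flat,\qquad Y=\rho V',\qquad \langle f,g\rangle=\xi(g^*Z^if)\quad(f,g\in Y_i).
\]
These forms are Hermitian. By (\ref{mesh}), the image of $Y_j$ in $\bigoplus_{i\sim j}Y_i$ is totally isotropic. The summands of $W$ lie in columns $<\mu$, so
\[
\cZ(V'',V'')=0,\qquad \cZ(V',V'')=\Hom(V',W)\cong\Hom(\rho W,Y).
\]
Through this isomorphism, $\xi$ defines a linear functional $\xi'$ on $\Hom(\rho W,Y)$. Call a subrepresentation $K\subseteq Y$ {\it admissible} if $K_i\subseteq\rad Y_i$ for all $i$ and $\xi'$ vanishes on $\Hom(\rho W,K)$.

\begin{theorem}\label{crit}
Let $J\in\C_{\rm H}^k$ be nonsingular. Then $\cS$ contains a matrix $\Phi$ with $i_+(\Phi)\leqslant i_+(J)$ and $i_-(\Phi)\leqslant i_-(J)$ if and only if there is a morphism $Y\to U^J$ that preserves the forms and has admissible kernel.
\end{theorem}

\begin{pf}
The inertia bounds mean that $\Phi=GJG^*$ for some $G:\C^k\to V_0$. Write $G',G''$ for the components of $G$ in $V_0',V_0''$. We examine (\ref{fred}) block by block. There is no condition from $\cZ(V'',V'')$, and the conditions from $\cZ(V'',V')$ are the conjugates of those from $\cZ(V',V'')$.

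The summands of $(V')^\flat$ lie in columns $\geqslant\mu$. Thus every morphism $V'\to(V')^\flat$ is a sum of morphisms that pass through column $\mu$. In other words, $\cZ(V',V')$ is spanned by the elements $g^*Z^if$ with $f,g\in Y_i$. For such an element, (\ref{fred}) reads
\[
\langle f_0G',g_0G'\rangle_J=\langle f,g\rangle .
\]
So these conditions say that $\rho G':Y\to U^J$ preserves the forms. In that case its kernel $K$ satisfies $K_i\subseteq\rad Y_i$.

For $Z\in\cZ(V',V'')$, condition (\ref{fred}) reads $\tr(Z_0G'J(G'')^*)=\xi(Z)$. The matrix $J(G'')^*$ is arbitrary. Hence a suitable $G''$ exists exactly when $\xi(Z)=0$ for all $Z$ with $Z_0G'=0$. Since $\rho$ is faithful, $Z_0G'=0$ is equivalent to $\rho G'\circ\rho Z=0$, that is, to $\rho Z\in\Hom(\rho W,K)$. This is the second condition for admissibility. Finally, every morphism $Y\to U^J$ has the form $\rho G'$, since $\rho$ is full.
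\end{pf}

The conditions on the morphism in Theorem \ref{crit} are still quadratic. To remove this difficulty we first embed the spaces $Y_i$, and then construct the target representation around them. By Lemma \ref{quiver}(a), obtaining the correct target is an open condition.

\begin{theorem}\label{easy}
If $\Gamma$ is a Dynkin graph, then $\MR(\Gamma)$ is in {\rm RP}.
\end{theorem}

\begin{pf}
The case $k=0$ is a linear system, so assume $1\leqslant k\leqslant m_0$. Run through all isomorphism classes of representations $K$ with $\dim K\leqslant\dim Y$ and $n_i:=\dim\rad Y_i-\dim K_i\geqslant0$. For each, run through all integers $p_i,q_i$ such that
\begin{equation}\label{pq}
p_i+q_i=k\beta_i,\quad \sum_{i\sim j}(p_i-q_i)=0,\quad p_i\geqslant i_+(Y_i)+n_i,\quad q_i\geqslant i_-(Y_i)+n_i .
\end{equation}
The number of indecomposables is fixed, so there are polynomially many cases.

In each case, write $Y_i=Y_i^\circ\oplus\rad Y_i$. Form a nondegenerate space of inertia $(p_i,q_i)$,
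\[
U_i=Y_i^\circ\perp(L_i\oplus L_i')\perp D_i ,
\]
where $L_i,L_i'$ are dually paired totally isotropic spaces of dimension $n_i$, and the form on $D_i$ is diagonal with entries $\pm1$. Then perform the following steps, abandoning the case if a check fails.
\begin{enumerate}
\item Pick $\iota\in\Hom(K,Y)$ such that $\iota K_i\subseteq\rad Y_i$ and $\xi'(\iota\psi)=0$ for all $\psi\in\Hom(\rho W,K)$. These conditions are linear in $\iota$. Check that $\iota$ is injective. Its image is then admissible.

\item Pick linear maps $\rad Y_i\to L_i$ that vanish on $\iota K_i$, and check that they are surjective. Together with the identity of $Y_i^\circ$, they define form-preserving maps $\theta_i:Y_i\to U_i$ with kernels $\iota K_i$. Let $Y_j'$ be the resulting image of $Y_j$ in $\bigoplus_{i\sim j}U_i$. Check that $\dim Y_j'=\dim Y_j-\dim K_j$.

\item The subspace $Y_j'$ is totally isotropic in a space of dimension $2k\beta_j$. Pick $k\beta_j-\dim Y_j'$ vectors in $(Y_j')^\perp$. Check that, together with $Y_j'$, they span a space $U_j$ of dimension $k\beta_j$.

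\item Accept if the resulting representation $U$ has $\dim\End U=k^2$.
\end{enumerate}

{\it An accepting run gives a matrix of rank at most $k$.} Keep the picks in steps 1 and 2. The families of subspaces $Y_j'\subseteq U_j\subseteq(Y_j')^\perp$ of dimension $k\beta_j$ form a product of Grassmannians. The families with $U\cong\rho T^k$ form a nonempty Zariski open subset. By (\ref{pq}), each space $(Y_j')^\perp/Y_j'$ has signature zero. Its Lagrangian subspaces are the graphs of unitary matrices, so they are Zariski dense in the complex Grassmannian. We can therefore replace the $U_j$ so that $U$ is Lagrangian and still isomorphic to $\rho T^k$. The $\theta_i$ define a form-preserving morphism $Y\to U$ with kernel $\iota K$. Lemma \ref{lag} and Theorem \ref{crit} now apply.

{\it A matrix of rank at most $k$ gives an accepting run.} Take $Y\to U^J$ as in Theorem \ref{crit}. Let $K$ be its kernel, $\iota$ the inclusion, and $(p_i,q_i)$ the inertia of $U_i^J$. The space $Y_i/K_i$ embeds isometrically in $U^J_i$ and has a radical of dimension $n_i$. Hence (\ref{pq}) holds. By Witt's extension theorem, we may identify $U_i^J$ with $U_i$ so that the given maps become maps $\theta_i$ as in step 2. The choice $U_j=U_j^J$ then passes all the checks.

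{\it Random picks suffice.} Separate real and imaginary parts. Each of steps 1--3 picks a solution of a homogeneous linear system. The coefficients of this system are polynomials in the earlier picks, and its rank is the same for all earlier picks that have passed their checks. Every check, including step 4, asks that some matrix have the largest rank allowed by the construction. It is therefore certified by one nonzero minor.

Call a sequence of picks {\it good} if it can be continued to an accepting run. Suppose that the picks before some step are good. Fix an accepting continuation, together with nonzero minors that certify its checks and the ranks of its linear systems. Now let the current pick vary. Solve the later systems by Cramer's rule with the fixed minors, keeping the free variables at their old values. The number of steps is bounded, so all the fixed minors become rational functions of the current pick, of polynomially bounded degree. None vanishes identically. Thus the current picks that are not good lie in the zero set of a nonzero polynomial of polynomially bounded degree.

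Take a rational basis of the current solution space, and pick a combination with random integer coefficients from a sufficiently large range. By the Schwartz--Zippel lemma \cite{Sc}, a range of polynomial size makes the pick good with probability at least $9/10$. A positive instance is thus accepted with probability greater than $1/2$. Each case requires a bounded number of Gaussian eliminations of polynomial size.
\end{pf}

For every graph, the maximal rank on $\cS$ is found by substituting a random solution of the restrictions. For the following graphs, which include all those in (i)--(iv) of Section 1, the algorithm also detects inertias.

\begin{corollary}\label{inertia}
Let $\Gamma$ be $\mathsf A_n$, $\mathsf D_n$ or $\mathsf E_6$, and suppose that $\phi$ and each restriction contain at most two unknowns. Then deciding whether some $\Phi\in\cS$ has $i_+(\Phi)\leqslant p$ and $i_-(\Phi)\leqslant q$ is in {\rm RP}. The maxima and minima of $r$, $i_+$ and $i_-$ on $\cS$ can all be computed in randomized polynomial time.
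\end{corollary}

\begin{pf}
Embed $\Gamma$ in some $\mathsf D_{2n'}$, or in $\mathsf E_7$, with the branch vertex in $\cJ$. This can be done so that $0$ lies on a path joining the end of a shortest arm to the end of a longest arm. The indicator vector of this path is a root fixed by $s_\cJ$. By Lemma \ref{middle}, it is $\dim M^i$ for some $i$. For this $i$, the matrix $Z_0^i$ is a nonzero real scalar, so (\ref{formJ}) shows that $\sig U_i^J$ determines $\sig J$.

We may assume $p,q\leqslant m_0$. Run the algorithm with $k=p+q$, using only the inertias $(p_i,q_i)$ that belong to $J=I_p\oplus(-I_q)$. By Theorem \ref{crit}, this decides the first question. It also gives the minimal partial inertias.

For all sufficiently small $\epsilon>0$,
\[
\max_{\Phi\in\cS}i_\pm(\Phi)=m_0-\min_{\Phi\in\cS}i_\mp(\Phi\mp\epsilon I).
\]
It remains to bound $\epsilon$. Replace $A_0$ by $A_0\mp\epsilon I$. The inertias of the $Y_i$ and the ranks of the initial linear systems are determined by the signs of real polynomials in $\epsilon$. For each choice of certifying minors, an accepting run exists exactly when a certain polynomial in the free variables is not identically zero, and its coefficients are again polynomials in $\epsilon$. All these polynomials arise from a bounded number of nested determinants. After clearing denominators, their degrees and the bit lengths of their coefficients have a common polynomial bound. By Cauchy's root bound, none of the nonzero ones vanishes on $(0,2^{-b}]$, where $b$ is polynomial in the input length. The minimum above is constant on this interval, so $\epsilon=2^{-b}$ will do.
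\end{pf}

\section{The minimal rank of $\phi(X)$ subject to a system of non-Dynkin type}

We first treat a Euclidean graph $\Gamma$. Take $\delta$ and $v$ from Lemma \ref{euclid}. On the graph with $v$ deleted, fix a rational indecomposable representation whose dimension vector is the restriction of $\delta$. The matrices on the edges at $v$ have $\sum_{u\sim v}\delta_u=2$ entries in all. Filling them with the entries of $b\in\C^2$ gives a representation $R(b)$ with dimension vector $\delta$. Define
\[
\Lambda(b,b'):(X_j)_{j\in\cJ}\longmapsto\Big(\sum_{j\sim i}R_{ij}(b)X_jR_{ij}(b')^*\Big)_{i\in\cI}
\]
on complex matrices $X_j$. This linear map is square, since $\sum_i\delta_i^2=\frac12\sum_{i\sim j}\delta_i\delta_j=\sum_j\delta_j^2$.

\begin{lemma}\label{family}
With respect to bases of Hermitian matrices, $\det\Lambda(b,b')$ is a nondegenerate Hermitian form on $\C^2$. Suppose that $\det\Lambda(b,b')=0$ and that $b,b'$ avoid finitely many exceptional lines. Then the kernel of $\Lambda(b,b')$ and the annihilator of its range are each spanned by one tuple of nonsingular matrices.
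\end{lemma}

\begin{pf}
Since $\delta_v=1$, the vectors $b,b'$ occur in only one column of $\Lambda$ if $v\in\cJ$, and in only one row if $v\in\cI$. The entries there are linear in $b$ and conjugate-linear in $b'$. Taking adjoints interchanges $b$ and $b'$. So the determinant is a Hermitian form.

Let $b,b'\ne0$. A morphism $R(b)\to R(b')$ is a scalar away from $v$, and this scalar determines it. It follows that $\Hom(R(b),R(b'))$ is spanned by an isomorphism if $b,b'$ are proportional, and is zero otherwise.

Regard the points of the irreducible variety $\prod_j{\rm Gr}(\delta_j,\bigoplus_{i\sim j}\C^{\delta_i})$ as representations. By Lemma \ref{quiver}(a), those isomorphic to some $R(b)$ with $b\ne0$ form a nonempty Zariski open set $\Omega$. The operation $\flat$ acts on this variety by orthogonal complementation, so it maps Zariski open sets to Zariski open sets. Thus $\Omega\cap\Omega^\flat$ is nonempty and open, and it is a union of isomorphism classes. Consequently, for all but finitely many lines $\C b'$, there is a unique line $\C b$ with $R(b')^\flat\cong R(b)$. Different lines $\C b'$ give different lines $\C b$.

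By (\ref{flat}), the annihilator of the range of $\Lambda(b,b')$ is $\Hom(R(b),R(b')^\flat)$. This proves the assertion about the annihilator. It also shows that the line orthogonal to a general $b'$ is unique and varies with $b'$, so the form is nondegenerate. For the kernel, apply the same argument to the maps $R_{ij}(b)^*$, with $\cI$ and $\cJ$ interchanged.
\end{pf}

Choose an orthogonal basis $b_0,b_1$ for this form over $\Q(\mathrm i)$. From now on write
\[
R(s)=R(b_0+sb_1),\qquad \Lambda(s,t)=\Lambda(b_0+sb_1,\,b_0+\bar tb_1).
\]
Then $\Lambda(s,t)$ is polynomial in $s$ and $t$, and
\begin{equation}\label{det}
\det\Lambda(s,t)=\gamma\,(st-\eta),\qquad\gamma,\eta\in\Q\setminus\{0\}.
\end{equation}
For a Laurent polynomial matrix $F$, put $F^\sim(s)=F(\eta/\bar s)^*$.

By Lemma \ref{family}, the solutions of $\sum_{i\sim j}R_{ij}^\sim H_iR_{ij}=0$, $j\in\cJ$, form a line over $\Q(\mathrm i)(s)$, and a nonzero solution has $\det H_i\not\equiv0$ for every $i$. Choose a nonzero Laurent polynomial solution. Replacing $H_i$ by $H_i+H_i^\sim$ for all $i$, or by $\mathrm i(H_i-H_i^\sim)$ for all $i$, we may assume $H_i^\sim=H_i$. Put
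\[
H=H_0,\qquad c=\delta_0,\qquad\omega=\det H=\omega^\sim,\qquad
\sigma(E)=\tr\big(H(s)E(s,\eta/s)\big),
\]
where $E(s,t)$ is any $c\times c$ polynomial matrix.

\begin{lemma}\label{solve}
The system $\Lambda(s,t)X=(E,0,\ldots,0)$, with $E$ at the vertex $0$, has a polynomial solution if and only if $\sigma(E)=0$. In that case there is a solution whose degrees in $s$ and in $t$ exceed those of $E$ by at most a constant $C_0$, independent of $E$.
\end{lemma}

\begin{pf}
For necessity, pair the system with $(H_i)$ on the curve $st=\eta$. Conversely, at a general point of this curve every row of $\adj\Lambda$ annihilates the range of $\Lambda$, and so is a multiple of the functional given by $(H_i)$. If $\sigma(E)=0$, the polynomial vector $(\adj\Lambda)(E,0,\ldots,0)$ therefore vanishes on the curve. It is then divisible by (\ref{det}), and the quotient is the required solution.
\end{pf}

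Let $C_1$ bound the absolute values of the exponents of $s$ in $\adj H$, and put $C=2C_1+C_0+1$. Everything so far depends only on $\Gamma$ and the vertex $0$.

We reduce from the NP-complete problem {\sc Exact Cover by 3-Sets} \cite{GJ}. An instance consists of triples $S_1,\ldots,S_N\subseteq\{1,\ldots,3\kappa\}$, and asks whether $\kappa$ of them cover this set. The construction uses the classical idea that a right divisor of a matrix polynomial selects initial parts of its Jordan chains \cite{GLR}. We give each triple one chain.

Let $n$ be the least multiple of $c$ greater than $3\kappa$, and put $L=2Cn+1$. Index the coordinates by $l=0,\ldots,n-1$, with unit vectors $e_l$, and set
\[
d_0=\kappa L,\qquad d_l=L\quad(1\leqslant l\leqslant3\kappa),\qquad d_l=0\quad(l>3\kappa).
\]
Let $\lambda_1,\ldots,\lambda_N$ be the first $N$ positive integers $\lambda$ with $\lambda^2>|\eta|$ and $\omega(\lambda)\ne0$. The $2N$ points $\lambda_\nu$ and $\lambda_\nu'=\eta/\lambda_\nu$ are distinct, and $\omega$ vanishes at none of them. For $S_\nu=\{l_1,l_2,l_3\}$ put
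\[
u_\nu=e_0+(s-\lambda_\nu)^Le_{l_1}+(s-\lambda_\nu)^{2L}e_{l_2}+(s-\lambda_\nu)^{3L}e_{l_3}.
\]
For $\mathcal C\subseteq\{1,\ldots,N\}$, let $\mathcal M(\mathcal C)$ be the module of polynomial rows $p$ such that $(s-\lambda_\nu)^{4L}$ divides $pu_\nu$ for all $\nu\in\mathcal C$. By the Chinese remainder theorem, the quotient of $\C[s]^{1\times n}$ by this module is cyclic, of dimension $4L|\mathcal C|$.

Compute a reduced basis $P$ of $\mathcal M(\{1,\ldots,N\})$, with row degrees $g_l$ as in Lemma \ref{reduced}. Its only nonconstant invariant factor is $\prod_\nu(s-\lambda_\nu)^{4L}$, and
\begin{equation}\label{sumg}
\sum_lg_l=4LN-4\kappa L .
\end{equation}
Finally, put
\[
\widehat P=\omega\diag(s^{-g_l-C_1})\,P,\qquad
\Psi=\begin{bmatrix}0&\widehat P^\sim\\ \widehat P&0\end{bmatrix},\qquad k=\frac{2n}{c},
\]
and let $(D_0,\ldots,D_{2n-1})=(d_0,\ldots,d_{n-1},g_0,\ldots,g_{n-1})$. Consider the equation
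\begin{equation}\label{factor}
F^\sim(J\otimes H)F=\Psi
\end{equation}
for a $2n\times2n$ polynomial matrix $F$ and a nonsingular real symmetric matrix $J$ of order $k$.

\begin{lemma}\label{gadget}
\begin{enumerate}
\item[\rm(a)] If an exact cover exists, then all $g_l\geqslant0$, and {\rm(\ref{factor})} has a solution in which $J=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$, the matrix $F$ is block diagonal with two blocks of order $n$, and column $l$ of $F$ has degree at most $D_l+2C_1$.
\item[\rm(b)] If {\rm(\ref{factor})} has a solution in which column $l$ of $F$ has degree at most $D_l+C$ for every $l$, then an exact cover exists.
\end{enumerate}
\end{lemma}

\begin{pf}
(a) Let $\mathcal C$ be an exact cover, and suppose that $p\in\mathcal M(\mathcal C)$ has $\deg_dp<0$. The polynomial $p_0$ has degree less than $\kappa L$ and is divisible by $\prod_{\nu\in\mathcal C}(s-\lambda_\nu)^L$, so it vanishes. For each triple of the cover, we then find in turn that $p_{l_1},p_{l_2},p_{l_3}$ are divisible by $(s-\lambda_\nu)^L$, and hence vanish. The remaining entries have negative degree. Thus $p=0$.

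The row degrees of a reduced basis $P_2$ of $\mathcal M(\mathcal C)$ are therefore nonnegative. Their sum is $4\kappa L-\sum_l d_l=0$, so they all vanish. Hence column $l$ of $P_2$ has degree at most $d_l$. By Lemma \ref{reduced}, $P=P_1P_2$, where row $l$ of the polynomial matrix $P_1$ has degree $g_l$. In particular, $g_l\geqslant0$. Define $P_3$ by
\[
P_3^\sim=\diag(s^{-g_l-C_1})\,P_1\,(I_{n/c}\otimes\adj H).
\]
The exponents in row $l$ of this matrix lie in $[-g_l-2C_1,0]$. So $P_3$ is polynomial, and its column $l$ has degree at most $g_l+2C_1$. Since $P_3^\sim(I_{n/c}\otimes H)P_2=\widehat P$, we can take $F=\diag(P_2,P_3)$.

(b) We use the following observation. Let $F'$ be a polynomial matrix with independent columns, and let $y$ be a polynomial vector with $y(\lambda)\ne0$. If $F'y$ vanishes to order at least $a$ at $\lambda$, then so does every maximal minor of $F'$. Hence the sum of such orders over distinct points is at most the sum of the column degrees of $F'$.

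Write $F=[F_1,F_2]$, with $n$ columns in each block. Let $a_\nu$ be the order of $\det F$ at $\lambda_\nu$. The order of $\det\Psi$ there is $4L$. So $\det F^\sim$ has order $4L-a_\nu$ at $\lambda_\nu$, and by definition it has order $a_\nu$ at $\lambda_\nu'$.

The vector $\widehat Pu_\nu$ vanishes to order at least $4L$ at $\lambda_\nu$. Multiplying (\ref{factor}) on the left by the adjugate of $F^\sim(J\otimes H)$ shows that
\begin{equation}\label{chain}
F_1u_\nu\ \text{ vanishes to order at least }a_\nu\text{ at }\lambda_\nu .
\end{equation}
The Smith form of $P$ gives a polynomial vector $y_\nu$ with $y_\nu(\lambda_\nu')\ne0$ such that $\widehat P^\sim y_\nu$ vanishes to order at least $4L$ at $\lambda_\nu'$. In the same way, $F_2y_\nu$ vanishes there to order at least $4L-a_\nu$. The observation gives $\sum_\nu(4L-a_\nu)\leqslant\sum_l g_l+Cn$. By (\ref{sumg}),
\begin{equation}\label{lower}
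\sum_\nu a_\nu\geqslant4\kappa L-Cn .
\end{equation}

Since $u_\nu\equiv e_0$ modulo $(s-\lambda_\nu)^L$, the observation applied to column $0$ gives $\sum_\nu\min\{a_\nu,L\}\leqslant\kappa L+C$. Hence $\mathcal C=\{\nu\mid a_\nu>L\}$ has at most $\kappa$ elements.

Suppose that some $l\in\{1,\ldots,3\kappa\}$ is not covered by $\mathcal C$. Delete column $l$ of $F_1$ and entry $l$ of each $u_\nu$. Statement (\ref{chain}) remains true: the deleted entry is zero if $l\notin S_\nu$, and it has order at least $L\geqslant a_\nu$ otherwise. The observation now gives $\sum_\nu a_\nu\leqslant4\kappa L-L+Cn$. This contradicts (\ref{lower}), since $L>2Cn$. Thus at most $\kappa$ triples cover all $3\kappa$ elements, and they form an exact cover.
\end{pf}

\begin{theorem}\label{hard}
If $\Gamma$ is not a Dynkin graph, then $\MR(\Gamma)$ is NP-hard. It is also NP-hard to decide, given $p$, whether some $\Phi\in\cS$ has $i_+(\Phi)\leqslant p$ and $i_-(\Phi)\leqslant p$.
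\end{theorem}

\begin{pf}
{\it Step 1: $\Gamma$ is Euclidean.} If some $g_l<0$, there is no exact cover, and we output a fixed negative instance. Otherwise define
\[
V_i=\bigoplus_{l=0}^{2n-1}\big(\C[s]_{\leqslant D_l+C}\big)^{\delta_i},\qquad
V_j=\bigoplus_{l=0}^{2n-1}\big(\C[s]_{\leqslant D_l+C-1}\big)^{\delta_j},
\]
with their monomial bases. Let $B_{ij}$ be multiplication by $R_{ij}(s)$ on every summand, and put $A_i=0$ for $i\ne0$.

Identify a square matrix $X$ on $V_u$ with an array of $\delta_u\times\delta_u$ polynomial matrices $X^{ll'}(s,t)$, by sending $xy^*$ to the array $x^l(s)\,y^{l'}(\bar t)^*$. The map $(X_j)\mapsto(\sum_jB_{ij}X_jB_{ij}^*)_i$ then acts as $\Lambda(s,t)$ at each position $(l,l')$.

For a matrix $\Phi$ on $V_0$, let $\sigma(\Phi)$ be the $2n\times 2n$ matrix whose $(l',l)$ entry is $\sigma(\Phi^{ll'})$. Suppose that $G$ has columns $x_1,\ldots,x_k\in V_0$, and let column $l$ of $F$ be obtained by stacking $x_1^l,\ldots,x_k^l$. For real symmetric $J$, we have
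\begin{equation}\label{gram}
\sigma(GJG^*)=F^\sim(J\otimes H)F .
\end{equation}

Call $\Phi$ {\it short} if each $\Phi^{ll'}$ has degree at most $D_l+2C_1$ in $s$ and at most $D_{l'}+2C_1$ in $t$. By solving linear equations, find a short Hermitian matrix $A_0$ with $\sigma(A_0)=\Psi$. If there is none, Lemma \ref{gadget}(a) and (\ref{gram}) show that there is no exact cover, and we again output a negative instance. The whole construction takes polynomial time.

By Lemma \ref{solve}, every $\Phi\in\cS$ satisfies $\sigma(\Phi)=\Psi$. Conversely, every short Hermitian $\Phi$ with $\sigma(\Phi)=\Psi$ lies in $\cS$. Indeed, Lemma \ref{solve} applied to each $(A_0-\Phi)^{ll'}$ gives a solution within the degree bounds of the $V_j$, and we take its Hermitian part.

Now apply (\ref{gram}) and Lemma \ref{gadget}. If an exact cover exists, then $\cS$ contains a matrix with $i_\pm\leqslant k/2$. If $\cS$ contains a matrix of rank at most $k$, write it as $GJG^*$ with $J$ diagonal of order $k$ and with diagonal entries $\pm1$. Then an exact cover exists. This proves both assertions for Euclidean graphs, at every position of the vertex $0$.

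{\it Step 2: $0$ is an extra leaf attached to a vertex $j_0\in\cJ$ of a Euclidean graph.} Step 1 applies to the star whose centre $0$ has four neighbours, that is, to
\begin{equation}\label{four}
A-\sum_{a=1}^4E_aY_aE_a^*,\qquad Y_a\in\C^{n_a}_{\rm H}.
\end{equation}
It suffices to reproduce the set of values of (\ref{four}).

Use the family $R(s)$ of the given Euclidean graph. Choose four distinct large integers $\lambda_a$. By Lemma \ref{family}, the kernel of $\Lambda(\lambda_a,\eta/\lambda_a)$ is spanned by one tuple, whose component $K_a$ at $j_0$ is nonsingular. On the Euclidean graph take zero right-hand sides and the representation
\[
\bigoplus_{a=1}^4\big(R(\lambda_a)\oplus R(\eta/\lambda_a)\big)\otimes\C^{n_a}.
\]
By (\ref{det}), the components at $j_0$ of the Hermitian solutions are exactly
\[
X_{j_0}=\bigoplus_{a=1}^4\begin{bmatrix}0&K_a\otimes W_a\\K_a^*\otimes W_a^*&0\end{bmatrix},\qquad W_a\in\C^{n_a\times n_a}.
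\]
Choose vectors with $x_a^*K_ay_a=1$. Put $A_0=A$ and
\[
B_{0j_0}=[\,x_1^*\otimes E_1,\ y_1^*\otimes E_1,\ \ldots,\ x_4^*\otimes E_4,\ y_4^*\otimes E_4\,].
\]
Then $\phi(X)=A-\sum_aE_a(W_a+W_a^*)E_a^*$, which has the same values as (\ref{four}).

{\it Step 3: the general case.} The objective can be moved two edges outward along a new path. Introduce an unknown $X'$, impose the restriction $\sum_jB_{0j}X_jB_{0j}^*+X'=A_0$, and take $-X'$ as the new objective. This replaces $\cS$ by $-\cS$ and preserves both decision problems.

Choose a Euclidean subgraph of $\Gamma$ and a shortest path from it to $0$. Start from Step 1 if the length of this path is even, and from Step 2 if it is odd. Then move the objective along the path to $0$. Give all other vertices size zero, and all other edges zero coefficients.
\end{pf}

Theorems \ref{easy} and \ref{hard} prove Theorem \ref{dich}. We record some consequences.

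\begin{corollary}\label{cons}
\begin{enumerate}
\item[\rm(a)] Let $\Gamma$ be non-Dynkin. Unless ${\rm P}={\rm NP}$, the minimal rank on $\cS$ is not given by any fixed formula made of sums, differences, maxima and minima of ranks and inertias of block matrices, even if the blocks involve products, adjoints and Moore--Penrose inverses of the data.
\item[\rm(b)] This applies to $A_0-B_0XB_0^*$ subject to $B_iXB_i^*=A_i$, $i=1,\ldots,l$, for every $l\geqslant3$. Thus, unless ${\rm P}={\rm NP}$, the minimal rank formula of {\rm\cite{T13}} is the last of its series.
\item[\rm(c)] Minimizing the rank of $A-\sum_{j=1}^lB_jX_jB_j^*$ takes randomized polynomial time for $l\leqslant3$, and is NP-hard for each $l\geqslant4$. The same holds for Hermitian partial matrices whose unspecified entries fill $l$ disjoint diagonal blocks.
\end{enumerate}
\end{corollary}

\begin{pf}
A formula as in (a) can be evaluated in polynomial time. The graphs in (b) and (c) are stars with $l+1$ and $l$ leaves, respectively. The completion problem in (c) is a special case of the first problem in (c). Conversely, put $B=[B_1,\ldots,B_l]$ and $X=\diag(X_1,\ldots,X_l)$, of order $m$. Then
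\[
r\begin{bmatrix}A&B&0\\B^*&0&I_m\\0&I_m&-X\end{bmatrix}=2m+r(A-BXB^*),
\]
which reduces the first problem to the second.
\end{pf}

\section{The minimal rank of $A_0-\sum B_{0j}X_jC_{0j}$ subject to $\sum B_{ij}X_jC_{ij}=A_i$}

We now allow rectangular matrices and drop all symmetry. The graph $\Gamma$ has the same meaning as before. For instance, a $3\times3$ block matrix with unspecified diagonal blocks has graph $\mathsf D_4$. Its minimal rank is studied in \cite{GW} when the specified blocks are invertible.

\begin{theorem}\label{rect}
Consider the problem of deciding whether $A_0-\sum_{j\sim0}B_{0j}X_jC_{0j}$ has a value of rank at most $k$ subject to $\sum_{j\sim i}B_{ij}X_jC_{ij}=A_i$, $i\ne0$. This problem is in {\rm RP} if $\Gamma$ is a Dynkin graph, and is NP-hard otherwise.
\end{theorem}

\begin{pf}
Let $V$ and $N$ be the representations with maps $B_{ij}$ and $C_{ij}^*$. As in Lemma \ref{dual}, the values $\Phi$ are characterized by $\tr(Z_0\Phi)=\xi(Z)$ for all $Z\in\Hom(V,N^\flat)$.

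A subspace $S\subseteq V_0$ is a subrepresentation of $V$. There is a value with range in $S$ exactly when $\xi$ vanishes on all $Z$ with $Z_0S=0$, that is, on all $Z$ that factor through $V/S$. Suppose that $\Gamma$ is Dynkin and $k\leqslant\dim V_0$. Run through the polynomially many isomorphism classes $K$ with $\dim K=\dim V-k\alpha_0$. For each, form the linear space
\[
\{\pi\in\Hom(V,K)\mid\xi(\psi\pi)=0\text{ for all }\psi\in\Hom(K,N^\flat)\}.
\]
The instance is positive exactly when one of these spaces contains a surjection. This is tested on a random element.

For hardness on a Euclidean graph, repeat Step 1 of Theorem \ref{hard}. Use the summands $l<n$ for $V$ and the summands $l\geqslant n$ for $N$. Replace $\Psi$ by its block $\widehat P$, and take the rank bound $n/c$. A value of rank at most $n/c$ gives a factorization
\[
\widehat P=F_2^\sim(I_{n/c}\otimes H)F_1
\]
with square $F_1,F_2$. Then $\diag(F_1,F_2)$ solves (\ref{factor}), and Lemma \ref{gadget}(b) gives an exact cover. Conversely, the solution in Lemma \ref{gadget}(a) has this form, and it yields a value of rank at most $n/c$ by Lemma \ref{solve}.

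In Step 2, put the summands $R(\lambda_a)$ into $V$ and the summands $R(\eta/\lambda_a)$ into $N$, with multiplicities equal to the numbers of rows and columns of the four unknowns. Then $X_{j_0}=\bigoplus_aK_a\otimes W_a$, and we recover an arbitrary expression $A-\sum_{a=1}^4E_aW_aE_a'$. Step 3 is unchanged.
\end{pf}

\section{Conclusions}

For coupled systems of the form (\ref{main}), and for their two-sided analogues, the graph alone determines whether rank minimization is tractable, assuming ${\rm RP}\ne{\rm NP}$. The dividing line is the one between finite and infinite representation type. In particular, the Euclidean graphs are already hard, although their representations are completely classified. The formulas listed in Section 1 belong to the smallest Dynkin graphs.

The following questions are not settled here.
\begin{enumerate}
\item[(a)] Can the algorithm of Theorem \ref{easy} be made deterministic? Its exponent depends on $\Gamma$, and it is also open whether this dependence can be removed for $\mathsf A_n$ and $\mathsf D_n$.
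\item[(b)] Does Corollary \ref{inertia} hold for every Dynkin graph? When all the matrices $Z_0^i$ have signature zero, our algorithm finds the order of $J$ but does not determine its signature.
\item[(c)] For which Dynkin graphs, and which positions of the objective, is the minimal rank given by a closed formula as in Corollary \ref{cons}(a)?
\end{enumerate}

\begin{thebibliography}{99}
\small
\bibitem{ASS} I. Assem, D. Simson, A. Skowro\'nski, Elements of the Representation Theory of Associative Algebras, Vol.~1, Cambridge University Press, 2006.
\bibitem{BL} B. Beckermann, G. Labahn, Fraction-free computation of matrix rational interpolants and matrix GCDs, SIAM J. Matrix Anal. Appl. 22 (2000), 114--144.
\bibitem{BGP} I.N. Bernstein, I.M. Gelfand, V.A. Ponomarev, Coxeter functors and Gabriel's theorem, Russian Math. Surveys 28(2) (1973), 17--32.
\bibitem{BB} S. Brenner, M.C.R. Butler, Generalizations of the Bernstein--Gelfand--Ponomarev reflection functors, Lecture Notes in Math. 832, Springer, 1980, 103--169.
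\bibitem{BFS} J.F. Buss, G.S. Frandsen, J.O. Shallit, The computational complexity of some problems of linear algebra, J. Comput. System Sci. 58 (1999), 572--596.
\bibitem{CHW} D. Chu, Y.S. Hung, H.J. Woerdeman, Inertia and rank characterizations of some matrix expressions, SIAM J. Matrix Anal. Appl. 31 (2009), 1187--1226.
\bibitem{DW} H. Derksen, J. Weyman, Generalized quivers associated to reductive groups, Colloq. Math. 94 (2002), 151--173.
\bibitem{DR} V. Dlab, C.M. Ringel, Indecomposable representations of graphs and algebras, Mem. Amer. Math. Soc. 173 (1976).
\bibitem{DK} A. Dmytryshyn, B. K{\aa}gstr\"om, Coupled Sylvester-type matrix equations and block diagonalization, SIAM J. Matrix Anal. Appl. 36 (2015), 580--593.
\bibitem{Ga} P. Gabriel, Unzerlegbare Darstellungen I, Manuscripta Math. 6 (1972), 71--103.
\bibitem{Ga2} P. Gabriel, Auslander--Reiten sequences and representation-finite algebras, Lecture Notes in Math. 831, Springer, 1980, 1--71.
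\bibitem{GJ} M.R. Garey, D.S. Johnson, Computers and Intractability, Freeman, 1979.
\bibitem{GLR} I. Gohberg, P. Lancaster, L. Rodman, Matrix Polynomials, Academic Press, 1982.
\bibitem{GW} B. Grossmann, H.J. Woerdeman, Fractional minimal rank, arXiv:1710.07343.
\bibitem{HS} R.A. Horn, V.V. Sergeichuk, Representations of quivers and mixed graphs, arXiv:1312.7719.
\bibitem{Ka} T. Kailath, Linear Systems, Prentice-Hall, 1980.
\bibitem{LT} Y. Liu, Y. Tian, Max-min problems on the ranks and inertias of the matrix expressions $A-BXC\pm(BXC)^*$ with applications, J. Optim. Theory Appl. 148 (2011), 593--622.
\bibitem{Pe} R. Peeters, Orthogonal representations over finite fields and the chromatic number of graphs, Combinatorica 16 (1996), 417--431.
\bibitem{Sc} J.T. Schwartz, Fast probabilistic algorithms for verification of polynomial identities, J. ACM 27 (1980), 701--717.
\bibitem{T10} Y. Tian, Equalities and inequalities for inertias of Hermitian matrices with applications, Linear Algebra Appl. 433 (2010), 263--296.
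\bibitem{T13} Y. Tian, Formulas for calculating the extremal ranks and inertias of a matrix-valued function subject to matrix equation restrictions, arXiv:1301.2850.
\bibitem{TL} Y. Tian, Y. Liu, Extremal ranks of some symmetric matrix expressions with applications, SIAM J. Matrix Anal. Appl. 28 (2006), 890--905.
\end{thebibliography}

\end{document}
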